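# Average Age of Information in Random Access Networks under Last-Come First-Serve with Replacement, without the Mean-Field Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the network average age of information (AoI) in a static Poisson bipolar network of density $\lambda$, with Rayleigh fading, Bernoulli arrivals of rate $\xi$, unit buffers with replacement, and slotted ALOHA with access probability $p$. Yang, Arafa, Quek and Poor computed this quantity under the mean-field assumption that the queues evolve independently. We analyze the coupled queues themselves. For initially empty buffers we give an exact limit formula for all parameters. We then treat dense networks in which $p$ is of order $1/\lambda$, $\xi$ is at least of order $p$, and a scalar load equation has a unique, nondegenerate root. There the AoI is of order $\lambda$, and we compute it explicitly up to $O(\lambda^{-1/2})$ slots. The mean-field formula has the correct leading term in this regime but, for almost all parameter values, the wrong constant term. Finally, for fixed $\xi$, the AoI is asymptotic to that of the saturated network when $p\to1$ at fixed $\lambda$, and when $\lambda\to\infty$ at fixed $p<1$. At $p=1$ it is infinite for every positive density and arrival rate, although the mean-field formula is finite whenever $\xi<1$.

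**Index Terms.** Age of information, Poisson bipolar network, interacting queues, refined mean field, stochastic geometry.

## I. Introduction

The AoI at a receiver is the time since its freshest packet was generated [2]. In a random access network it is hard to compute because the queues interact. A link that holds a packet interferes with its neighbors, which then hold their own packets for longer.

Earlier analyses of Poisson networks remove some or all of this interaction. Hu, Zhong and Zhang [3] bound the AoI through auxiliary systems. Mankar, Abd-Elmagid and Dhillon [4] sharpen such bounds for the peak AoI, treating the activities of interferers as independent. Yang et al. [5] keep spatial dependence but decouple time. Sun et al. [6] assume high mobility, obtain a scalar equation for the success probability, and show that it can have three roots. For last-come first-serve with replacement (LCFS-R) in a static network, the closest work is that of Yang, Arafa, Quek and Poor [1]. Their main result, [1, Theorem 2], expresses the average AoI through a functional fixed-point equation. It assumes that the queues evolve independently, and it comes with no error estimate.

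Exact results are available for saturated networks, where the queues do not interact [7], [8]. Corrections to mean-field limits are available for finite populations. They were developed by Gast and Van Houdt [9] and extended to synchronous [10] and heterogeneous [11], [12] systems. We borrow their idea of obtaining the correction from a Lyapunov equation for covariances. The estimates have to be proved anew, because our network is infinite at every density, its geometry is frozen, and transitions within one slot are correlated.

### A. Approach and Summary of Results

We keep the model of [1] and drop its independence assumption. Monotonicity reduces the problem to two extremal stationary regimes. We analyze these through moment identities when $p$ is small, and through a change of measure when $p$ is bounded away from zero. The results are as follows.

- For all parameters and initially empty buffers, the network average AoI is an increasing limit of explicit matrix integrals (Theorem 1).
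- In dense networks satisfying Definition 1, we give an explicit formula with additive error $O(\lambda^{-1/2})$, for every initial condition (Theorem 2). We also find the Gaussian limit of the conditional success probability (Corollary 1).
- For fixed $\xi$, we find the exact asymptotics as $p\to1$ and as $\lambda\to\infty$. At $p=1$ the AoI of the typical link has tail exponent $2/\alpha<1$, where $\alpha$ is the path loss exponent, so its mean is infinite (Theorem 3).
- The formula of [1] has a bounded error in the regime of Theorem 2, and this error generically does not vanish. Its relative error is unbounded as $p\to1$ for every $\xi<1$ (Corollary 2).

Section II describes the model, Section III states the results, and Section IV concludes. The proofs are in the Appendix.

## II. System Model

### A. Spatial Configuration and Physical Layer Parameters

A link $Z=(X,y)$ has a transmitter $X\in\mathbb R^2$ and a receiver $y$ with $|X-y|=r$. Let $dZ$ be Lebesgue measure in $X$ times the uniform law of the direction. The links form a Poisson process $\Phi$ of intensity $\lambda\,dZ$, which does not change over time. We write $\mathbb P^{Z_1,\dots,Z_k}$ for the law of the network with the links $Z_1,\dots,Z_k$ added. Under $\mathbb P^0$ one typical link is added, with $y_0=0$.

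The path loss exponent $\alpha>2$, the decoding threshold $\theta>0$, the distance $r>0$ and the signal-to-noise ratio $\rho\in(0,\infty]$ are fixed throughout. All constants may depend on them. Put $\delta=2/\alpha$, $\kappa=e^{-\theta r^\alpha/\rho}$, and
$$
g(z)=\frac1{1+|z|^\alpha/\theta r^\alpha},\qquad g_{ji}=g(X_j-y_i),\qquad \Lambda=\lambda\int g=\lambda\pi r^2\theta^\delta\frac{\pi\delta}{\sin\pi\delta}. \tag{1}
$$

### B. Temporal Configuration and Transmission Protocol

The arrival indicators $A_{i,t}\sim\mathrm{Bernoulli}(\xi)$, the access indicators $\nu_{i,t}\sim\mathrm{Bernoulli}(p)$ and the fading gains $H_{ji,t}\sim\exp(1)$ are independent, with $\xi,p\in(0,1]$. A new packet replaces the stored one. Let $\zeta_{i,t}=1$ if buffer $i$ is non-empty after the arrivals of slot $t$, and $\zeta_{i,t}=0$ otherwise. Link $i$ has a *service opportunity* in slot $t$ when
$$
S_{i,t}=\nu_{i,t}\,\mathbf 1\Big\{H_{ii,t}>\theta r^\alpha\Big(\rho^{-1}+\sum_{j\ne i}H_{ji,t}\zeta_{j,t}\nu_{j,t}|X_j-y_i|^{-\alpha}\Big)\Big\} \tag{2}
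$$
equals one. The stored packet, if there is one, is then delivered. Thus
$$
\zeta_{i,t+1}=A_{i,t+1}+(1-A_{i,t+1})\,\zeta_{i,t}(1-S_{i,t}). \tag{3}
$$

### C. Age of Information

Let $u_{i,t}\ge0$ be the number of slots since the last arrival at link $i$. If $s<t$ is the last opportunity of that link before $t$, its AoI is
$$
\Delta_i(t)=t-s+u_{i,s}. \tag{4}
$$
For a network started at time $0$, this holds after a finite transient. As in [1], the average AoI of the typical link and the network average AoI are
$$
\bar\Delta_0=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Delta_0(t),\qquad \bar\Delta=\mathbb E^0[\bar\Delta_0]. \tag{5}
$$

## III. Analysis

### A. Preliminaries

Let $\mathcal F_t$ be generated by $\Phi$, all slots before $t$, and the arrivals of slot $t$. Averaging (2) over fading and access gives
$$
\mathbb P(S_{i,t}=1\mid\mathcal F_t)=p\,m_{i,t},\qquad m_{i,t}=\kappa\prod_{j\ne i}(1-pg_{ji}\zeta_{j,t}). \tag{6}
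$$
The excess age $W_{i,t}=\Delta_i(t)-u_{i,t}$ vanishes when the buffer is empty, and
$$
u_{i,t+1}=(1-A_{i,t+1})(u_{i,t}+1),\qquad W_{i,t+1}=W_{i,t}(1-S_{i,t})+A_{i,t+1}(u_{i,t}+1). \tag{7}
$$

If all interferers are saturated, the opportunities of link $0$ are i.i.d. given $\Phi$, with rate $\varrho_0=p\kappa\prod_{j\neq0}(1-pg_{j0})>0$. For $p<1$, the probability generating functional (PGFL) of $\Phi$ gives the known mean local delay [7], [8]:
$$
\mathbb E^0[1/\varrho_0]=\frac{e^M}{p\kappa},\qquad M=\lambda\int\frac{pg}{1-pg}=\Lambda p(1-p)^{\delta-1}. \tag{8}
$$

The first lemma uses the monotone construction of Loynes [13], which was applied to interfering queues in [14].

**Lemma 1.** *Equations (2) and (3) have a minimal solution $\zeta^-$ and a maximal solution $\zeta^+$ on $t\in\mathbb Z$. Both are adapted, stationary in time given $\Phi$, and translation covariant. Let $\bar\Delta_0^\pm=\mathbb E[\Delta_0(t)\mid\Phi]$ in these two extremal regimes. For every initial condition, almost surely,*
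$$
\bar\Delta_0^-\le\bar\Delta_0\le\bar\Delta_0^+\le\frac1\xi-1+\frac1{\varrho_0}. \tag{9}
$$
*If the buffers are initially empty, then $\bar\Delta_0=\bar\Delta_0^-$.*

*Proof:* See Appendix A. ∎

For a finite network $Z_0,\dots,Z_k$, the buffer states form a Markov chain on $\{0,1\}^{k+1}$. Let $\mathbf T$ be its transition matrix and $\boldsymbol\pi$ its stationary row vector. Let $\mathbf T_A$ and $\mathbf T_S$ give the probability of each transition jointly with $\{A_{0,t+1}=0\}$ and with $\{S_{0,t}=0\}$, respectively. The entries of these three matrices are polynomials in $\xi,p,\kappa$ and the $g_{ji}$. Set
$$
\mathcal W(Z_0,\dots,Z_k)=\boldsymbol\pi(\mathbf I-\mathbf T_A)^{-1}(\mathbf T-\mathbf T_A)(\mathbf I-\mathbf T_S)^{-1}\mathbf 1. \tag{10}
$$

**Theorem 1.** *For all $\lambda>0$ and $\xi,p\in(0,1]$, with initially empty buffers,*
$$
\bar\Delta=\frac1\xi-1+\lim_{R\to\infty}e^{-\lambda\pi R^2}\sum_{k\ge0}\frac{\lambda^k}{k!}\int_{|X_1|,\dots,|X_k|\le R}\mathcal W(Z_0,\dots,Z_k)\,dZ_1\cdots dZ_k. \tag{11}
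$$
*The expression under the limit is nondecreasing in $R$.*

*Proof:* See Appendix B. ∎

The matrices in (11) grow exponentially with $k$. The next two subsections give explicit expressions in asymptotic regimes.

### B. Average AoI in Dense Networks

Put $x=p\Lambda$, $n=p\lambda$, and
$$
\beta=\frac{(1-\xi)p\kappa}{\xi},\qquad \psi(h)=\frac{x}{1+\beta e^{-h}}. \tag{12}
$$
The load equation $h=\psi(h)$ is the scalar equation derived in [6] for highly mobile networks.

**Definition 1.** *Let $B\ge2$. The parameters $(\lambda,p,\xi)$ are $B$-regular if $p\le\frac12$, $1/B\le x\le B$, $\xi\ge p/B$, and $\psi$ has a fixed point $h$ such that*
$$
|\psi(h')-h|\le(1-1/B)\,|h'-h|\quad\text{for all }h'\ge0. \tag{13}
$$

Condition (13) holds for some $B$ whenever the fixed point is unique and $\psi'(h)<1$. Indeed, the slope of the chord from $h$ to $h'$ is then continuous, lies in $[0,1)$, and tends to $0$ at infinity. This covers all $x<4$ and all $\beta<e^2$.

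For regular parameters define
$$
\mu=\kappa e^{-h},\qquad a=\frac hx=\frac{\xi}{\xi+(1-\xi)p\mu},\qquad b=1-a. \tag{14}
$$
Then $xab=\psi'(h)\le1-1/B$.

Two links that transmit in the same slot interfere with each other, and they also see common interferers (compare [15]). The resulting correlation is described by
$$
\Xi(Z,Z')=\big(1-g(X-y')\big)\big(1-g(X'-y)\big)\,e^{an\,(g*g)(y-y')}-1. \tag{15}
$$
Let $\Xi_1(X-X')$ be the average of $\Xi$ over both link directions with $X$ and $X'$ fixed. Let $\Xi_2(y-X')$ be the average with $y$ and $X'$ fixed. Both are radial and integrable.

Write $\hat f(\omega)=\int f(z)e^{-i\omega\cdot z}dz$, let $J_0$ be the Bessel function, and define the following radial functions of $\omega\in\mathbb R^2$:
$$
G=n\hat g,\qquad J=J_0(r|\omega|),\qquad K=abGJ,\qquad E_l=a\mu n\,\hat\Xi_l\quad(l=1,2), \tag{16}
$$
$$
\begin{aligned}
V&=\frac{a^2}{(1-K)^2}+\frac{ab(1+E_1/2)}{1-K},\qquad c_v=\frac{a^2KJ(2-K)}{(1-K)(1+a-K)},\\
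c_\zeta&=\frac1{2-K}\Big[aKJ\Big(1+\frac a{1-K}\Big)+ab\Big(GV+E_2+\frac{a^2G}{1-K}\Big)\Big],\\
c_w&=\frac1{1+b-K}\Big[bc_v+KJ+\frac{a^2G}{1-K}+b(GV+E_2)\Big].
\end{aligned} \tag{17}
$$
They are bounded because $|K|\le xab<1$. Finally, put
$$
\mathcal I[s]=\frac1{4\pi^2}\int\hat g(\omega)s(\omega)\,d\omega .
$$
Here $\hat g$ is integrable, since $g$ has square integrable derivatives up to order two.

**Theorem 2.** *For each $B\ge2$ there is a constant $C_B$ such that, for all $B$-regular parameters and every initial condition,*
$$
\Big|\bar\Delta-\Big(\frac1\xi-1+\frac1{p\mu}+\frac\Gamma\mu\Big)\Big|\le C_B\sqrt p, \tag{18}
$$
*where*
$$
\Gamma=\mathcal I\Big[c_w+\frac{xb\,c_\zeta+\frac12G(a-V)}{1-xab}\Big]. \tag{19}
$$

*Proof:* See Appendix C. ∎

**Remark 1.** The constant $\Gamma$ depends on $(\lambda,p,\xi)$ only through $(x,a)$. For $\xi=1$ we have $b=K=0$ and $\Gamma=\mathcal I[G]=(1-\delta)x$, which agrees with the expansion of (8).

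**Remark 2.** The leading part of (18) is $\frac1\xi-1+\frac1{p\mu}=\Lambda e^h/(\kappa h)$. It is minimized on the whole curve of designs $(p,\xi)$ with $h=1$. Comparing the regular designs on this curve therefore requires the term $\Gamma$.

The proof also gives the spatial distribution of the conditional success probability $\mu_0^\Phi=\mathbb E[m_{0,t}\mid\Phi]$, which is the subject of [1, Theorem 1].

**Corollary 1.** *Let $p\to0$ through $B$-regular parameters with $(x,a)$ fixed. In either extremal regime, $(\mu_0^\Phi/\mu-1)/\sqrt p$ converges in law to a centered Gaussian with variance $a^2\,\mathcal I[G/(1-K)^2]$.*

*Proof:* See Appendix D. ∎

### C. Average AoI under Frequent Channel Access

When $p$ is bounded away from zero, a large group of nearby links jams itself and stays saturated, whatever the arrival rate.

**Lemma 2.** *Fix $\xi,p_0\in(0,1]$ and $d<\infty$. There is a sequence $\epsilon_N\downarrow0$ with the following property. Let $p\ge p_0$, and take any $N$ links whose transmitters lie in a set of diameter $d$. In either extremal regime, the number $Y$ of empty buffers among them satisfies*
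$$
\mathbb E\big[e^{N^{1/4}Y}\mid\Phi\big]\le1+\epsilon_N .
$$

*Proof:* See Appendix E. ∎

**Theorem 3.** *Fix $\xi\in(0,1]$. The following hold for every initial condition.*

*(a) Fix $p_0\in(0,1)$ and $\lambda_0>0$. As $M\to\infty$, uniformly over $p\in[p_0,1)$ and $\lambda\ge\lambda_0$,*
$$
\bar\Delta=\frac{1+o(1)}{p\kappa}\exp\big(\Lambda p(1-p)^{\delta-1}\big). \tag{20}
$$

*(b) If $p=1$, then for every $\lambda>0$,*
$$
\mathbb P^0(\bar\Delta_0>t)=t^{-\delta+o(1)}\qquad(t\to\infty). \tag{21}
$$

*Consequently, $\bar\Delta$ is finite if and only if $p<1$.*

*Proof:* See Appendix F. ∎

**Remark 3.** In the infinite static network, $p=1$ is never optimal, although the approximate rule of [1, Remark 3] selects it at low density. The divergence comes from rare clusters, so a simulation on a bounded region need not show it.

### D. Accuracy of the Mean-Field Formula

Equation (11) of [1] is the inversion formula for the distributional equation
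$$
\mu^{\rm mf}\overset{d}{=}\kappa\prod_j\big(1-pa_jg(X_j)\big),\qquad a_j\ \text{i.i.d. copies of }\ \frac{\xi}{\xi+(1-\xi)p\mu^{\rm mf}}, \tag{22}
$$
where the $a_j$ are independent of $\Phi$. Theorem 2 of [1] gives the value $\bar\Delta^{\rm mf}=1/\xi-1+\mathbb E[1/(p\mu^{\rm mf})]$.

**Corollary 2.** *The following hold for every solution of (22).*

*(a) For $B$-regular parameters, $\bar\Delta-\bar\Delta^{\rm mf}=(\Gamma-\Gamma^{\rm mf})/\mu+O(\sqrt p)$, where*
$$
\Gamma^{\rm mf}=(1-\delta)xa^2\Big(1+\frac{xab^2}{1-xab}\Big). \tag{23}
$$
*In particular $\bar\Delta/\bar\Delta^{\rm mf}=1+O(p)$. Moreover, $\Gamma\ne\Gamma^{\rm mf}$ for almost every $(x,a)$ with $x>0$, $0<a<1$ and $xab<1$.*

*(b) For fixed $\lambda>0$ and $\xi<1$, the value $\bar\Delta^{\rm mf}$ is bounded over $p\in[\frac12,1]$. Hence $\bar\Delta/\bar\Delta^{\rm mf}\to\infty$ as $p\to1$.*

*Proof:* See Appendix G. ∎

## IV. Conclusion

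We have computed the average AoI of the LCFS-R Poisson network without assuming independent queues. In regular dense networks, the mean-field formula of [1] is accurate to a bounded number of slots, and Theorem 2 replaces it by a formula whose error vanishes. Near $p=1$ and for $\xi<1$, it misses a divergence caused by clusters that jam themselves.

Theorem 2 does not cover parameters for which the load equation has several roots, nor the range $\xi\ll p$. The constant $C_B$ has not been made explicit. For general parameters the exact value is available only as the limit (11).

## Appendix

### A. Proof of Lemma 1

The indicator $S_{i,t}$ is nonincreasing in $\zeta_t$, so the update (3) is monotone. Let $\zeta^{-,l}_t$ and $\zeta^{+,l}_t$ be the states at time $t$ obtained from all zeros and from all ones at time $t-l$. As $l\to\infty$ they converge monotonically to limits $\zeta^-_t$ and $\zeta_t^+$, which enclose every solution on $\mathbb Z$.

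The interference in (2) converges by dominated convergence. Equality in the limiting comparison has probability zero, because $H_{ii,t}$ has a density and is independent of the other side. Hence the opportunities converge, and the limits solve (2) and (3). The invariance properties follow from the construction.

For any initial condition and $t\ge l$ we have $\zeta_t^{-,l}\le\zeta_t\le\zeta_t^{+,l}$. Removing opportunities can only increase the age (4). So $\Delta_0(t)$ eventually lies between the ages computed from $\zeta^{-,l}$ and $\zeta^{+,l}$.

Given $\Phi$, these two ages are stationary functions of an i.i.d. sequence. They are dominated by the age $\Delta_0^{\rm sat}$ under saturated interferers, whose mean is $1/\xi-1+1/\varrho_0$. Birkhoff's theorem, followed by dominated convergence as $l\to\infty$, gives (9). For initially empty buffers we also have $\zeta_t\le\zeta^-_t$, which gives the last claim.

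### B. Proof of Theorem 1

A finite network has a unique stationary law, since the all-ones state is reachable in one step. Let $\mathbf u$ and $\mathbf W$ be the row vectors with entries $\mathbb E[(u_{0,t}+1)\mathbf 1\{\zeta_t=z\}]$ and $\mathbb E[W_{0,t}\mathbf 1\{\zeta_t=z\}]$. They are finite by comparison with $\Delta_0^{\rm sat}$. By (7),
$$
\mathbf u=\boldsymbol\pi+\mathbf u\mathbf T_A,\qquad \mathbf W=\mathbf W\mathbf T_S+\mathbf u(\mathbf T-\mathbf T_A).
$$
For almost every configuration, the row sums of $\mathbf T_A$ and $\mathbf T_S$ are less than one. Thus $\mathbb E W_{0,t}=\mathcal W$, and the mean age is $1/\xi-1+\mathcal W$.

Now keep only link $0$ and the links with $|X_j|\le R$. The minimal regime of this network increases with $R$ and is at most $\zeta^-$. Its limit solves (2) and (3), by the argument of Appendix A, and therefore equals $\zeta^-$. The ages increase to the age under $\zeta^-$. Monotone convergence and Lemma 1 give (11).

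### C. Proof of Theorem 2

By (9) it suffices to prove (18) in each extremal regime. Fix one of them. Sums over $j$ include any added links.

For a random variable, $Y=O(\epsilon)$ means that for all $k\ge0$ and $q<\infty$, its $L^q(\mathbb P^{Z_1,\dots,Z_k})$ norm is at most $C_{B,k,q}\,\epsilon$, uniformly in the added links. For a variable attached to a link, that link is taken to be one of the added links.

Test functions $f(Z)$ are measured by
$$
\|f\|_*=\int_{\mathbb R^2}\ \sup_{Z:\,|X-z|\le1}|f(Z)|\,dz .
$$
This norm dominates $\|f\|_1$ and $\|f\|_\infty$. Every estimate involving $f$ carries an implicit factor $\|f\|_*$. We write $f_j=f(Z_j)$, $\langle f,\varphi\rangle=\int f\varphi\,dZ$, and $\nabla Y=Y_{t+1}-Y_t$.

We use three standard facts [16], [17].

- Mecke's formula: $\mathbb E\sum_j\Psi(Z_j,\Phi)=\lambda\int\mathbb E^Z\Psi(Z,\Phi)\,dZ$.
- For i.i.d. marks $I_j$, the $l$-th cumulant of the Poisson sum $\sum_jf_jI_j$ is $\lambda\,\mathbb E[I^l]\int f^l$.
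- Martingale differences satisfy $\|\sum_s\mathcal M_s\|_q^2\le C_q\sum_s\|\mathcal M_s\|_q^2$ for $q\ge2$, by the inequalities of Burkholder and Minkowski.

#### 1) Drifts and elementary bounds

Put $\tau=p\mu$ and $\gamma=\xi+(1-\xi)\tau$. Then
$$
\xi=\gamma a,\qquad (1-\xi)\tau=\gamma b,\qquad \tau/\gamma=b+a\tau,\qquad \xi b\le p,\qquad \gamma\ge\tau\ge\kappa e^{-B}p .
$$
Define $v_j=\xi(u_j+1)$, $w_j=\tau W_j$ and $d_j=1-m_j/\mu$. By (3), (6) and (7),
$$
\begin{aligned}
\mathbb E[\nabla\zeta_j|\mathcal F_t]&=\gamma(a-\zeta_j+b\zeta_jd_j),\\
\mathbb E[\nabla v_j|\mathcal F_t]&=\xi(1-v_j),\\
\mathbb E[\nabla w_j|\mathcal F_t]&=\tau(v_j-w_j+w_jd_j).
\end{aligned}\tag{24}
$$
Since $u_j+1$ is geometric, $v_j=O(1)$. Also $w_j\le\tau\Delta_j^{\rm sat}=O(1)$, because $\tau/\xi\le B$ and $\tau/\varrho_j\le\exp(2p\sum_ig_{ij})=O(1)$.

For $U=1,\zeta,v,w$, let $\bar U=1,a,1,1$ respectively, and define
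$$
F_U(f)=p\sum_jf_jU_j-n\bar U\int f\,dZ .
$$
The cumulant formula gives $F_1(f)=O(\sqrt p)$ and $F_v(f)=O(\sqrt p)$.

Let $I_j$ be i.i.d. Bernoulli$(p')$ marks with $p'\ge p/B$; the value $p'=1$ is allowed. If $Y_j=O(\epsilon)$ and $Y_j$ is independent of $I_j$, then
$$
\frac p{p'}\sum_j|f_j|I_j|Y_j|=O(\epsilon). \tag{25}
$$
To see this, put $\eta_j=(p/p')|f_j|I_j$. The cumulant formula gives $\sum\eta_j=O(1)$, and Hölder's inequality gives
$$
\Big(\sum\eta_j|Y_j|\Big)^q\le\Big(\sum\eta_j\Big)^{q-1/2}\Big(\sum\eta_j|Y_j|^{2q}\Big)^{1/2}.
$$
Now apply the Cauchy–Schwarz inequality and Mecke's formula.

The state $\zeta_j$ can change only if $\nu_{j,t}=1$, or if $A_{j,t+1}=1$ and $\nu_{j,s}=1$ for some $s\in[t-u_{j,t},t]$. These events are i.i.d. over $j$ and have probability between $p$ and $2p$. Moreover,
$$
|\nabla w_j|\le\nu_{j,t}w_j+(p/\xi)A_{j,t+1}v_j .
$$
Hence (25) yields
$$
\|\nabla\zeta_j\|_2\le\sqrt{2p},\qquad\nabla F_\zeta(f)=O(p),\qquad\nabla F_w(f)=O(p). \tag{26}
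$$

#### 2) Concentration of the load

Let $D(y)=p\sum_jg(X_j-y)\zeta_j-h$ and $D_j=D(y_j)$. We claim that
$$
D(y)=O(\sqrt p)\quad\text{uniformly in }y. \tag{27}
$$

If $0\le z_l\le p\le\frac12$ and $z=\sum z_l$, then $e^{-(1+p)z}\le\prod(1-z_l)\le e^{-z}$. Therefore
$$
\Big|\prod_l(1-z_l)-e^{-z}\Big|\le p. \tag{28}
$$
Allowing for the term of link $j$ itself in $D_j$, we get $|m_j/\kappa-e^{-h-D_j}|\le2p$.

Fix $y$ and $k$ added links. Write $D=D(y)$, $\eta_j=pg(X_j-y)$, $L=1+1/B$ and $h_L=(h+LD)^+$. Using $\sum_j\eta_j\zeta_j=h+D$, we obtain
$$
\begin{aligned}
\xi^{-1}\mathbb E[\nabla D|\mathcal F_t]&=\sum_j\eta_j\big(1-\zeta_j-\beta\zeta_jm_j/\kappa\big)\\
&=(1+\beta e^{-h_L})\big(\psi(h_L)-h-D\big)+\beta{\sum_j}'\eta_j\zeta_j\big(e^{-h_L}-e^{-h-D_j}\big)+\mathrm{Rem}.
\end{aligned}\tag{29}
$$
Here $\sum'$ omits the added links, and
$$
|\mathrm{Rem}|\le\Big|\sum\eta_j-x\Big|+2\beta p\sum\eta_j+\beta kp .
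$$
Thus $\|\mathrm{Rem}\|_q\le C(1+k)\sqrt p$. As in (26), $\|\nabla D\|_q\le C(1+k)p$. In this step $C$ does not depend on $k$.

Let $q$ be even, and multiply (29) by $D^{q-1}$. By (13), $|\psi(h_L)-h|\le(1-B^{-2})|D|$. So the first term contributes at most $-B^{-2}D^q$.

Since $h+D_j\ge0$, the difference $e^{-h_L}-e^{-h-D_j}$ can have the sign of $D$ only if $|D_j|>L|D|$. In that case its modulus is at most $|D_j|$. So the second term contributes at most $\beta L^{1-q}\sum'\eta_jD_j^q$.

Let $e_k$ be the supremum of $\mathbb E^{Z_1,\dots,Z_k}D(y)^q$ over $y$ and the added links. Trivially $e_k\le C(1+k)^q$. Mecke's formula gives $\mathbb E\sum'\eta_jD_j^q\le xe_{k+1}$. Stationarity and Taylor's formula give
$$
0=\mathbb E\nabla(D^q)\le q\,\mathbb E[D^{q-1}\nabla D]+C\,\mathbb E\big[D^{q-2}(\nabla D)^2+(\nabla D)^q\big].
$$
Divide by $q\xi$, use $1/\xi\le B/p$ and $\beta x\le B^2$, and apply the inequalities of Hölder and Young. The result is
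$$
e_k\le2B^4L^{1-q}e_{k+1}+C(1+k)^qp^{q/2}.
$$
For all large even $q$ the first coefficient is at most $\frac12$. Iterating in $k$ and using the trivial bound gives $e_k\le C_kp^{q/2}$. This proves (27).

Since $D_j\ge-B$, it follows that $d_j=D_j+O(p)=O(\sqrt p)$. By (24)–(26),
$$
F_{\zeta,t+1}(f)=(1-\gamma)F_{\zeta,t}(f)+\gamma\,O(\sqrt p)+\mathcal M_{t+1},
$$
with martingale differences $\mathcal M_t=O(p)$. The same holds for $F_w$, with $\tau$ in place of $\gamma$. Iterate these recursions into the past. The martingale sums are $O(p/\sqrt\tau)=O(\sqrt p)$, so
$$
F_U(f)=O(\sqrt p)\qquad(U=1,\zeta,v,w). \tag{30}
$$

#### 3) Linearization

Let $\chi(z)=e^{-z_1-z_2}\mathbf 1\{z_1,z_2\ge0\}$ and $g^\sharp=(1+\partial_1)(1+\partial_2)g$. Since $\alpha>2$, the function $g$ is $C^2$ and $|g^\sharp|\le Cg$. Integration by parts gives $g=\chi*g^\sharp$.

Put $\chi_z(Z)=\chi(y-z)$ and $g^\sharp_z(Z)=g^\sharp(z-X)$. Then $D(y)=\int\chi(y-z)F_\zeta(g_z^\sharp)\,dz$, and therefore
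$$
p\sum_jf_jU_jD_j-n\bar U\int f(Z)D(y)\,dZ=\int F_U(f\chi_z)F_\zeta(g^\sharp_z)\,dz=O(p). \tag{31}
$$
The last step uses (30) and $\int\|f\chi_z\|_*\,dz\le C\|f\|_*$. Using the representation of $D$ twice produces three factors of the form (30), so
$$
p\sum_jf_jU_jD_j^2-n\bar U\int f(Z)D(y)^2\,dZ=O(p^{3/2}). \tag{32}
$$

Define
$$
(\mathcal Pf)(Z')=n\int f(Z)g(X'-y)\,dZ,\qquad \mathcal K=ab\,\mathcal P,\qquad \mathcal R=(1-\mathcal K)^{-1}.
$$
The operator $\mathcal P$ is bounded for $\|\cdot\|_*$, and $\mathcal Pf$ depends only on the transmitter. On such functions $\mathcal K$ is convolution with a nonnegative even kernel of mass $xab$ and Fourier transform $K$. Hence $(c-\mathcal K)^{-1}$ is bounded, uniformly for $c\ge1$.

We have $n\int f(Z)D(y)\,dZ=F_\zeta(\mathcal Pf)$. So (24) and (31) give
$$
\begin{aligned}
\mathbb E[\nabla F_\zeta(f)|\mathcal F_t]&=\gamma\big[aF_1(f)-F_\zeta((1-\mathcal K)f)+O(p)\big],\\
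\mathbb E[\nabla F_v(f)|\mathcal F_t]&=\xi\big[F_1(f)-F_v(f)\big],\\
\mathbb E[\nabla F_w(f)|\mathcal F_t]&=\tau\big[F_v(f)-F_w(f)+F_\zeta(\mathcal Pf)+O(p)\big].
\end{aligned}\tag{33}
$$

#### 4) Products of increments

Write $\approx$ for equality of numbers up to $O(\sqrt p)$. For an added link, stationarity in (24) gives $\mathbb EU\approx\bar U$. Stationarity of $v\zeta$ gives
$$
\mathbb E[v\zeta]=\xi^2+(1-\xi)\,\mathbb E[(v+\xi)\zeta(1-\tau+\tau d)].
$$
Since $(1-\xi)(1-\tau)=1-\gamma$, this yields $\mathbb E[v\zeta]\approx a^2$. Also $w\zeta=w$. Thus $\mathbb E[U\zeta]\approx\overline{U\zeta}$, where $\overline{U\zeta}=a,a^2,1$ for $U=\zeta,v,w$.

Let $\mathcal E(f,\varphi)=a\mu n\iint f(Z)\varphi(Z')\Xi(Z,Z')\,dZ\,dZ'$. We claim that, under $\mathbb P$,
$$
\frac{\mathbb E[\nabla F_U(f)\nabla F_\zeta(\varphi)]}{\gamma pn}\approx
\begin{cases}
2ab\langle f,\varphi\rangle+ab\,\mathcal E(f,\varphi),&U=\zeta,\\
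-ab(1+a)\langle f,\varphi\rangle,&U=v,\\
b(2-a^2)\langle f,\varphi\rangle+b\,\mathcal E(f,\varphi),&U=w.
\end{cases}\tag{34}
$$
The product of the conditional means of the two increments is $\gamma O(\sqrt p)\cdot O(p)$, by (33) and (26), and is negligible. It remains to sum the conditional covariances over pairs of links.

*Equal links.* The product of the two conditional means has expectation $\gamma O(\sqrt p)$, by (24) and (26). By stationarity,
$$
\mathbb E[\nabla U\nabla\zeta]=-\mathbb E[U\nabla\zeta]-\mathbb E[\zeta\nabla U].
$$
Inserting (24) and the values $\bar U$ and $\overline{U\zeta}$ gives the coefficients of $\langle f,\varphi\rangle$ in (34).

*Distinct links.* The covariance is zero for $U=v$. For $U=w$ it is $(1-\xi)w_i\zeta_j\operatorname{Cov}(S_i,S_j|\mathcal F_t)$. For $U=\zeta$ it is $(1-\xi)^2\zeta_i\zeta_j\operatorname{Cov}(S_i,S_j|\mathcal F_t)$. Both vanish unless $\zeta_i=\zeta_j=1$, and on that event
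$$
\mathbb E[S_iS_j|\mathcal F_t]=p^2\kappa^2(1-g_{ij})(1-g_{ji})\prod_{l\ne i,j}\big(1-p\zeta_l(g_{li}+g_{lj}-g_{li}g_{lj})\big).
$$
Apply (28) and (30) with $i$ and $j$ as added links. This gives
$$
\operatorname{Cov}(S_i,S_j|\mathcal F_t)=\tau^2\big(\Xi(Z_i,Z_j)+O(\sqrt p)\big).
$$
Next use Mecke's formula in $i$, and (30) for the test function $\varphi\,\Xi(Z_i,\cdot)$:
$$
\mathbb E\Big[p^2\sum_{i\ne j}f_i\varphi_jU_i\zeta_j\Xi(Z_i,Z_j)\Big]\approx n^2a\bar U\iint f\varphi\,\Xi .
$$
After division by $\gamma pn$, the distinct links contribute $b\bar U\mathcal E(f,\varphi)$, up to $O(\sqrt p)$. This proves (34).

#### 5) Covariances

Let $\mathcal C_{UU'}(f,\varphi)=\mathbb E[F_U(f)F_{U'}(\varphi)]/(pn)$. Omitted arguments are $(f,\varphi)$. We have $\mathcal C_{11}=\mathcal C_{v1}=\langle f,\varphi\rangle$. Multiply (33) by $F_1(\varphi)$, which is constant in time, and take expectations:
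$$
\mathcal C_{\zeta1}\approx a\langle\mathcal Rf,\varphi\rangle,\qquad\mathcal C_{w1}\approx\langle f+a\mathcal R\mathcal Pf,\varphi\rangle. \tag{35}
$$
Stationarity of $F_U(f)F_\zeta(\varphi)$, together with (33) and (34), gives
$$
\begin{aligned}
\mathcal C_{\zeta\zeta}(f,(2-\mathcal K)\varphi)&\approx a\mathcal C_{1\zeta}+\mathcal C_{\zeta\zeta}(\mathcal Kf,\varphi)+a\mathcal C_{\zeta1}+2ab\langle f,\varphi\rangle+ab\,\mathcal E,\\
\mathcal C_{v\zeta}(f,(1+a-\mathcal K)\varphi)&\approx a\mathcal C_{1\zeta}+a\mathcal C_{v1}-ab(1+a)\langle f,\varphi\rangle,\\
\mathcal C_{w\zeta}(f,(1+b-\mathcal K)\varphi)&\approx b\,\mathcal C_{v\zeta}+b\,\mathcal C_{\zeta\zeta}(\mathcal Pf,\varphi)+a\mathcal C_{w1}+b(2-a^2)\langle f,\varphi\rangle+b\,\mathcal E.
\end{aligned}\tag{36}
$$
The operators on the left have bounded inverses, so solving these equations preserves the error $O(\sqrt p)$. Say that a form on functions of the plane has *symbol* $s$ if it is $\approx(2\pi)^{-2}\int\hat f\,\overline{\hat\varphi}\,s\,d\omega$.

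First let $f$ and $\varphi$ both depend only on $X$. Translation invariance and evenness of the kernel give $\mathcal C_{\zeta\zeta}(\mathcal Kf,\varphi)=\mathcal C_{\zeta\zeta}(f,\mathcal K\varphi)$. The first line of (36) then shows that $\mathcal C_{\zeta\zeta}$ has the symbol $V$ determined by
$$
2(1-K)V=\frac{2a^2}{1-K}+2ab+abE_1 .
$$
This is the function $V$ of (17).

Next let $f$ depend only on $y$, and $\varphi$ only on $X$. Then $\langle f,\varphi\rangle$ has symbol $J$, the form $\mathcal E$ has symbol $E_2$, and $\mathcal Pf$ has Fourier transform $G\hat f$. By (35), $\mathcal C_{1\zeta}$ has symbol $s_1=aJ/(1-K)$. Using $\mathcal Rf=f+\mathcal R\mathcal Kf$, we find from (36) that $\mathcal C_{U\zeta}$ has symbol $s_U$, where
$$
\begin{aligned}
(2-K)s_\zeta&=as_1+abGV+a^2J+\frac{a^3bG}{1-K}+2abJ+abE_2,\\
(1+a-K)s_v&=as_1+a^3J,\\
(1+b-K)s_w&=bs_v+bGV+aJ+\frac{a^2G}{1-K}+b(2-a^2)J+bE_2 .
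\end{aligned}
$$
Substitution shows that $s_U=\overline{U\zeta}\,J+c_U$, with $c_U$ as in (17).

#### 6) The typical link

Let $U\in\{\zeta,w\}$, and let $f$ be the indicator that $y$ lies in a fixed unit square. Take expectations in (31) and use Mecke's formula:
$$
\mathbb E^0[U_0D_0]=\bar U\,\mathbb ED(0)+p\int\mathcal C_{U\zeta}(f\chi_z,g_z^\sharp)\,dz .
$$
Since $\chi*g^\sharp=g$, the integral is $\approx\mathcal I[s_U]$. In the same way, (32) gives
$$
\mathbb E^0[U_0D_0^2]=\bar U\,\mathbb E[D(0)^2]+O(p^{3/2})=p\bar U\,\mathcal I[GV]+O(p^{3/2}).
$$
Also $\mathbb ED(0)=x(\mathbb E^0\zeta_0-a)$, $\mathcal I[J]=g_{00}$ and $\mathcal I[G]=n\int g^2$.

Expand the logarithm of (6), and apply (30) to $g^2$. This gives
$$
d_0=D_0-pg_{00}\zeta_0-\tfrac12D_0^2+\tfrac12pa\,\mathcal I[G]+O(p^{3/2}).
$$
Define $\ell$ by $p\ell=x(\mathbb E^0\zeta_0-a)+\frac p2\mathcal I[G(a-V)]$. Combining these identities,
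$$
\mathbb E^0[U_0d_0]=p\big(\bar U\ell+\mathcal I[c_U]\big)+O(p^{3/2}).
$$

Stationarity in (24) gives the exact relations
$$
\mathbb E^0\zeta_0-a=b\,\mathbb E^0[\zeta_0d_0],\qquad\mathbb E^0w_0=1+\mathbb E^0[w_0d_0].
$$
The first yields $(1-xab)\ell\approx xb\,\mathcal I[c_\zeta]+\frac12\mathcal I[G(a-V)]$. The second then yields $\mathbb E^0w_0=1+p\Gamma+O(p^{3/2})$. Finally,
$$
\mathbb E^0\Delta_0(t)=\frac1\xi-1+\frac{\mathbb E^0w_0}{p\mu},
$$
which proves (18).

### D. Proof of Corollary 1

Work under $\mathbb P^0$, and regard $g$ as a function of $X$. Take the conditional expectation given $\Phi$ in the first line of (33), with $f=\mathcal Rg$. By stationarity, $\mathbb E[D_0|\Phi]=aF_1(\mathcal Rg)+O(p)$. Hence
$$
\mu_0^\Phi/\mu=1-aF_1(\mathcal Rg)+O(p).
$$
Apart from the negligible term of link $0$, the variable $F_1(f)/\sqrt p$ is centered, and its $l$-th cumulant is $np^{l/2-1}\int f^l$ for $l\ge2$. It therefore converges to a Gaussian with variance $n\int(\mathcal Rg)^2=\mathcal I[G/(1-K)^2]$.

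### E. Proof of Lemma 2

Let $g_*>0$ be the value of $g$ at distance $d+r$, so that $g_{ji}\ge g_*$ within the group. Let $L_s$ be the number of deliveries by the group in slot $s$. Condition on $\Phi$ and on all slots before $s$.

The fresh arrivals alone limit the delivery probability of a given link to $(1-\xi p_0g_*)^{N-1}$. A given set of $l$ links all deliver with probability at most $(1-g_*)^{l(l-1)}$, since they must all transmit. With $\vartheta=2N^{1/4}$, the conditional expectation of $e^{\vartheta L_s}$ is therefore at most
$$
1+Ne^{\vartheta\sqrt N}(1-\xi p_0g_*)^{N-1}+\sum_{\sqrt N<l\le N}\Big(Ne^{\vartheta}(1-g_*)^{\sqrt N-1}\Big)^l=1+o(1/N).
$$
It follows that $\mathbb E[\exp(\vartheta\sum_{s=-N}^{-1}L_s)\mid\Phi]\le1+o(1)$.

Let $Y'$ count the links of the group with no arrival in slots $-N,\dots,-1$. Then
$$
\mathbb E[e^{\vartheta Y'}\mid\Phi]\le\exp\big(Ne^\vartheta(1-\xi)^N\big)=1+o(1).
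$$
A buffer that is empty at time $0$ either had no arrival in those slots or made a delivery in them. Thus $Y\le Y'+\sum_sL_s$, and the Cauchy–Schwarz inequality completes the proof.

### F. Proof of Theorem 3

The upper bound in (a), and finiteness for $p<1$, follow from (8) and (9). For $p=1$ and $0<s<\delta$,
$$
\mathbb E^0\varrho_0^{-s}=\kappa^{-s}\exp\Big(\lambda\int\big[(1-g)^{-s}-1\big]\Big)<\infty .
$$
With (9) and Markov's inequality, this gives the upper bound in (b).

For the lower bounds, work in the minimal regime and put $\varrho=\mathbb P(S_{0,t}=1|\Phi)\ge\varrho_0$. The age exceeds $k$ if none of the previous $k$ slots was an opportunity. A union bound gives
$$
\bar\Delta_0^-\ge\sum_{k\ge0}(1-k\varrho)^+\ge\frac1{2\varrho}. \tag{37}
$$
The opportunities consist of the i.i.d. saturated ones and of extra ones, which have rate $\varrho-\varrho_0$. Hence also $\mathbb P(\Delta_0>k|\Phi)\ge(1-\varrho_0)^k-k(\varrho-\varrho_0)$. Summing over $0\le k<\lceil T/\varrho_0\rceil$ gives, for every $T>0$,
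$$
\varrho_0\bar\Delta_0^-\ge1-e^{-T}-(T+1)^2(\varrho/\varrho_0-1). \tag{38}
$$

*Part (a).* Define $d\tilde{\mathbb P}=p\kappa e^{-M}\varrho_0^{-1}d\mathbb P^0$. By the PGFL, under $\tilde{\mathbb P}$ the interfering links are Poisson with intensity $\lambda\,dZ/(1-pg(X))$. Moreover,
$$
p\kappa e^{-M}\bar\Delta\ge\tilde{\mathbb E}[\varrho_0\bar\Delta_0^-].
$$
By (38) it suffices to show that $\varrho/\varrho_0\to1$ in $\tilde{\mathbb P}$-probability.

Tile the plane by unit squares $Q$, with $Q_0$ centered at the origin. Let $N_Q$ count the interfering transmitters in $Q$, and let $Y_Q$ count those with empty buffers. For $Q\ne Q_0$ put $c_Q=\sup_Q(-\log(1-g))$, and let $c=\sum_{Q\ne Q_0}c_Q<\infty$. By (6),
$$
\frac{\varrho}{\varrho_0}=\mathbb E\Big[\prod_{j\neq0}(1-pg_{j0})^{-(1-\zeta_j)}\,\Big|\,\Phi\Big].
$$
Hölder's inequality therefore gives
$$
\log\frac\varrho{\varrho_0}\le\frac12\log\mathbb E\big[(1-p)^{-2Y_{Q_0}}\big|\Phi\big]+\sum_{Q\ne Q_0}\frac{c_Q}{2c}\log\mathbb E\big[e^{2cY_Q}\big|\Phi\big]. \tag{39}
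$$

The logarithms in the sum are bounded by one constant: either $N_Q\le(2c)^4$, or Lemma 2 applies to $Q$. For each fixed $Q$, Lemma 2 applied to $Q\cup Q_0$ shows that the logarithm tends to $0$ as $N_{Q_0}\to\infty$, uniformly over configurations. By dominated convergence, so does the whole sum. The first term of (39) also tends to $0$ by Lemma 2, provided $N_{Q_0}\to\infty$ and $N_{Q_0}^{1/4}\ge2\log\frac1{1-p}$.

Under $\tilde{\mathbb P}$, the variable $N_{Q_0}$ is Poisson with mean
$$
\lambda\int_{Q_0}\frac1{1-pg}\ \ge\ M\Big/\Big(1+\int_{Q_0^c}\frac g{1-g}\Big).
$$
Also $\log\frac1{1-p}=O(\log M)$, because $p\ge p_0$ and $\lambda\ge\lambda_0$. Both provisos therefore hold with probability tending to one. This proves (a).

*Part (b).* Choose $\varepsilon$ with $\varepsilon^\alpha=\theta r^\alpha e^{-N^{1/4}}$. The probability that exactly $N$ interfering transmitters lie within distance $\varepsilon$ of the origin is
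$$
e^{-\lambda\pi\varepsilon^2}\frac{(\lambda\pi\varepsilon^2)^N}{N!}=\exp\big(-\delta N^{5/4}-O(N\log N)\big).
$$
Each of them has $1-g_{j0}\le e^{-N^{1/4}}$. On this event, Lemma 2 gives, for large $N$,
$$
\varrho\le\mathbb E\big[e^{-N^{1/4}(N-Y)}\big|\Phi\big]\le2e^{-N^{5/4}}.
$$
By (37), $\bar\Delta_0\ge e^{N^{5/4}}/4$. Take the least $N$ for which this exceeds $t$. Then $N^{5/4}\sim\log t$, which gives the lower bound in (21). Since $\delta<1$, the mean is infinite.

### G. Proof of Corollary 2

*Part (a).* Put $Y=\log(\kappa/\mu^{\rm mf})$, $\bar h=x\,\mathbb Ea_1=\mathbb E\psi(Y)$ and $\sigma=(1-\delta)x\,\mathbb Ea_1^2$. The cumulant formula applied to (22) gives
$$
\mathbb EY=\bar h+\tfrac12p\sigma+O(p^2),\qquad\operatorname{Var}Y=p\sigma+O(p^2),\qquad\mathbb E(Y-\mathbb EY)^4=O(p^2).
$$
By Taylor's formula,
$$
\bar h=\psi(\bar h)+\tfrac12p\sigma(\psi'+\psi'')(\bar h)+O(p^{3/2}).
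$$
Condition (13) gives $\bar h=h+O(p)$, and hence $\sigma=(1-\delta)xa^2+O(\sqrt p)$. Since $(\psi'+\psi'')(h)=2xab^2$,
$$
\bar h=h+\frac{p\sigma\,xab^2}{1-xab}+O(p^{3/2}).
$$
By the PGFL,
$$
\mathbb Ee^Y=\exp\big(x\,\mathbb E[a_1(1-pa_1)^{\delta-1}]\big)=\exp\big(\bar h+p\sigma+O(p^2)\big).
$$
Thus $\bar\Delta^{\rm mf}$ satisfies (18) with $\Gamma^{\rm mf}$ in place of $\Gamma$. This proves the expansion.

To compare the two constants, fix $a$ and let $x\to0$. By (17), $V=a+O(x)$, $c_\zeta=O(x)$, and
$$
(1+b)c_w=aG+\Big(1+\frac{2a^2b}{1+a}\Big)KJ+bE_2+O(x^2).
$$
Parseval's identity then gives
$$
\Gamma-\Gamma^{\rm mf}=\frac{nab}{1+b}\int g_{10}\Big[b\,g_{10}+\Big(1+\frac{2a^2b}{1+a}\Big)g_{01}-\kappa(g_{10}+g_{01}-g_{10}g_{01})\Big]dZ_1+O(x^2).
$$
As $a\to0$, the bracket tends to $(1-\kappa)(g_{10}+g_{01})+\kappa g_{10}g_{01}>0$. So $\Gamma-\Gamma^{\rm mf}$ is not identically zero.

The functions in (17) extend holomorphically in $(x,a)$, with bounds that are locally uniform and independent of $\omega$. Hence $\Gamma-\Gamma^{\rm mf}$ is real analytic on the connected set $\{x>0,\ 0<a<1,\ xab<1\}$. Its zero set therefore has measure zero.

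*Part (b).* For $s\ge\delta/2$ and $0\le z<1$, writing the left side below as the integral of its derivative gives
$$
(1-z)^{-s}-1\le\frac{2s}\delta(1-z)^{-(s-\delta/2)}\big[(1-z)^{-\delta/2}-1\big].
$$
Apply this with $z=pa_1g$. We have $z\le g$ and $\int[(1-g)^{-\delta/2}-1]<\infty$. Also $1-z\ge1-a_1$, and by (22) the variable $1-a_1$ stochastically dominates $(1-\xi)p\mu^{\rm mf}$. The PGFL therefore gives, uniformly in $p\in[\frac12,1]$,
$$
\log\mathbb E\big[(\mu^{\rm mf})^{-s}\big]\le C_s+C_s\,\mathbb E\big[(\mu^{\rm mf})^{-(s-\delta/2)}\big].
$$
Induction over $s=\delta/2,\ \delta,\ 3\delta/2,\dots$ bounds every negative moment of $\mu^{\rm mf}$, and hence $\bar\Delta^{\rm mf}$. The last claim follows from Theorem 3(a).
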